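\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RLR}{R_{\mathrm{LR}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\erfc}{\operatorname{erfc}}

\begin{document}

\title{The price of decoupling the arms in information maximization\\ for many-armed Gaussian bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Infomax plays a bandit by greedily reducing the entropy of the largest mean reward. Its closed-form approximation, AIM, handles $K$ arms through separate two-armed comparisons. We show that this decoupling changes the regret at leading order. We consider unit-variance Gaussian arms, a unique best arm, gaps bounded away from zero and infinity, and $K=T^{\beta+o(1)}$ arms at time $T$, with $0<\beta<1$. In units of the Lai--Robbins value, the expected regret of exact Infomax with a flat prior converges to $\max(\beta,1-\beta)$. This is the optimal constant precisely when $\beta\le1/2$. Thompson sampling and tuned AIM pay at least $1$, which at $\beta=1/2$ is twice as much. So does every decoupled strategy whose two-armed rule is independent of $K$ and consistent from every start. Monotone decoupled strategies that are uniformly good pay at least $1/2$, even when tuned to $K$. A closed-form rule that pools the posterior tails of all arms attains the optimal constant $1-\beta$ throughout.
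\end{abstract}

\maketitle

\paragraph*{Introduction.}
An agent that learns by acting must decide how much to spend on options that currently look inferior. Information maximization (Infomax) makes this decision without weighing rewards at all. In a multi-armed bandit, it draws the arm that is expected to reveal the most about the largest mean~\cite{reddy}. The same principle is known in Bayesian optimization as max-value entropy search~\cite{wang}.

Barbier-Chebbah, Vestergaard and Masson~\cite{aim} turned Infomax into a closed-form algorithm, approximate information maximization (AIM). Their entropy approximation is derived for two arms. With more arms, they compare the empirically best arm with each of the others separately, and then tune the two-armed formula. We ask what this decoupling loses and how much of the loss tuning can recover. We first fix the setting and the strategies, then state three theorems and explain their mechanism. All proofs are in the Supplemental Material.

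Arm $i\in\{1,\dots,K\}$ returns independent rewards with law $\mathcal N(\mu_i,1)$. At any time, $N_i$ denotes its number of draws and $\theta_i$ its empirical mean. Strategies have no time horizon. For the analysis only, we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and we set $\Delta_i=\mu_1-\mu_i$. The regret at time $T$ and its Lai--Robbins value~\cite{lai} are
\begin{equation}
R(T)=\sum_{i\ge2}\Delta_iN_i(T),\qquad \RLR=\sum_{i\ge2}\frac{2\ln T}{\Delta_i}.
\end{equation}
We call a sequence of games, evaluated at times $T\to\infty$, \emph{admissible} if $\mu_1$ is fixed and
\begin{equation}\label{eq:adm}
K=T^{\beta+o(1)},\qquad \delta\le\Delta_i\le1/\delta\quad(i\ge2),
\end{equation}
for some fixed $\beta,\delta\in(0,1)$. A strategy is \emph{uniformly good} if $\E R(T)\le KT^{o(1)}$ along every admissible sequence.

For fixed $K$, $\RLR$ is the asymptotically optimal regret. Chan and Hu~\cite{chan} showed that it is too pessimistic for large $K$. The sharp bound for uniformly good strategies is
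\begin{equation}\label{eq:chan}
\liminf\ \E R(T)/\RLR\ \ge\ 1-\beta .
\end{equation}
(Their class of games is somewhat larger than ours, so we recall the argument in Sec.~\ref{S:red}.) They approach this bound by inserting $K$ into an upper confidence bound. Related corrections appear in Refs.~\cite{moss,lattimore}.

The asymptotic regret results that we know for Infomax and AIM concern fixed $K$. References~\cite{reddy,aim} derive the Lai--Robbins constant heuristically, and Ref.~\cite{aim2} proves it for a later Gaussian variant of AIM. Reference~\cite{aim3} studies numerically a different rule for many arms, which uses a known horizon. These works do not separate Infomax from AIM or from Thompson sampling~\cite{thompson} at leading order.

\paragraph*{Exact and decoupled information maximization.}
Each strategy below starts by drawing every arm once. Under a flat prior, the posterior means are independent variables $Z_i\sim\mathcal N(\theta_i,1/N_i)$. Let $M=\max_iZ_i$, let $S$ be the differential entropy of $M$, and let $q_i$ be the posterior probability that $Z_i=M$. Angle brackets denote posterior averages. Drawing arm $i$ and observing its reward $Y_i$ lowers the entropy on average by the mutual information
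\begin{equation}
G_i=\langle S(t)-S(t+1)\mid \text{arm $i$ is drawn}\rangle=I(M;Y_i).
\end{equation}
\emph{Exact Infomax} draws an arm that maximizes $G_i$. \emph{Thompson sampling} draws arm $i$ with probability $q_i$.

The arm with the highest empirical mean is called \emph{dominant}. A \emph{duel rule} receives the statistics $(\theta_{\max},N_{\max})$ of the dominant arm and $(\theta_{\min},N_{\min})$ of one other arm, and names a winner. As in the two-armed algorithm of Ref.~\cite{aim}, the dominant arm wins whenever $N_{\max}\le N_{\min}$. A \emph{decoupled strategy} draws the dominant arm if it wins all $K-1$ duels. Otherwise it draws one of the arms that beat it, selected in any way. The tuned Gaussian AIM of Ref.~\cite{aim}, recalled in Eq.~\eqref{eq:tuned}, is decoupled. So is the IMED algorithm~\cite{imed}. We use two properties of duel rules.
\begin{itemize}
\item A rule is \emph{consistent from every start} if the following holds for any two arms with distinct means. When they are first drawn $N$ and $n$ times and the rule is then followed for $T$ steps, the expected number of further draws of the worse arm is at most $T^{o(1)}$, uniformly in $1\le N,n\le T$.
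\item A rule is \emph{monotone} if a win of the dominant arm remains a win when $\theta_{\max}$ is raised or $N_{\max}$ is lowered.
\end{itemize}

The exact gain depends on all the arms. In Sec.~\ref{S:lower} we show that
\begin{equation}\label{eq:ratio}
G_j\ \ge\ \frac14\,\frac{(q_j/N_j)^2}{\sum_iq_i/N_i}.
\end{equation}
This ratio suggests a closed-form strategy that keeps the coupling. Put $t=\sum_iN_i$ and
\begin{equation}\label{eq:pooled}
u_i=\frac{1}{N_i}\,e^{-N_i(\theta_{\max}-\theta_i)^2/2},\qquad j=\operatorname*{argmax}_i u_i .
\end{equation}
The \emph{pooled rule} draws arm $j$ if $u_j^2/\sum_iu_i>1/t$, and draws the dominant arm otherwise. It has no free parameter and costs $O(K)$ operations per step. The quantity $-\ln u_i$ is the IMED index~\cite{imed}, and what we add is the test against the sum over all arms.

\paragraph*{Results.}
Our main result determines the regret of exact Infomax.

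\begin{theorem}\label{th:infomax}
Along every admissible sequence, exact Infomax satisfies
\[
\E R(T)/\RLR\ \longrightarrow\ \max(\beta,1-\beta).
\]
\end{theorem}

Thus $\ln T$ is replaced by $\max\{\ln(T/K),\ln K\}$ in the Lai--Robbins formula. Up to $K\approx\sqrt T$, the entropy produces the optimal correction of Eq.~\eqref{eq:chan} with no tuning. Beyond that point, Infomax is suboptimal by the factor $\beta/(1-\beta)$. The next theorem limits what decoupled strategies can achieve.

\begin{theorem}\label{th:duel}
Along every admissible sequence, $\liminf\E R(T)/\RLR$ is at least
\begin{enumerate}
\item[(a)] $1$ for tuned Gaussian AIM and for Thompson sampling;
\item[(b)] $1$ for every decoupled strategy whose duel rule is independent of $K$ and consistent from every start;
\item[(c)] $1/2$ for every uniformly good decoupled strategy whose duel rule is monotone, however that rule depends on $K$.
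\end{enumerate}
\end{theorem}

At $\beta=1/2$, tuned AIM and Thompson sampling therefore have asymptotically at least twice the regret of exact Infomax. By (b), refining the two-armed formula cannot narrow this gap while the rule remains consistent from every start and independent of $K$. By (c), tuning a monotone rule to $K$ cannot attain the optimal constant when $\beta>1/2$. Closed-form strategies that couple the arms face no such limit.

\begin{theorem}\label{th:pooled}
Along every admissible sequence, the pooled rule satisfies $\E R(T)/\RLR\to1-\beta$.
\end{theorem}

The constant in Theorem~\ref{th:pooled} was already accessible to confidence-bound methods~\cite{chan}. The role of the theorem here is to show that one sum over the arms removes both barriers of Theorem~\ref{th:duel}.

A heuristic argument, not used in the proofs, explains the exponents. Suppose that arm 1 has about $T$ draws, so that its gain is about $1/T$. Suppose also that each other arm has posterior mass $c\approx e^{-N_i\Delta_i^2/2}$ above $\mu_1$. A two-armed comparison credits such an arm with a gain of order $c$, which leads to $c\approx1/T$. But a value of $M$ in the tail does not say which arm produced it. The tail has mass $Kc$, a given arm is responsible for it with probability $1/K$, and mutual information is quadratic in a weak dependence. The exact gain is thus of order $Kc\cdot K^{-2}$, which leads to $c\approx K/T$. This balance needs $Kc\lesssim1$, because otherwise the tails cover the posterior of arm 1 and drawing it reveals almost nothing about $M$. Hence $c\approx\min(K/T,1/K)$.

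The constant $1/2$ in Theorem~\ref{th:duel}(c) has a different origin. A decoupled strategy senses elapsed time only through the count of the dominant arm. Among $K$ tied arms, dominance keeps changing hands, and about $K\sqrt T$ draws pass before a dominant arm has $T$ draws. An underestimated best arm can be neglected for that long. The square root is the persistence exponent of a random walk~\cite{sparre}.

\paragraph*{Conclusion.}
In many-armed Gaussian games satisfying Eq.~\eqref{eq:adm}, the correlations between subdominant arms affect the regret of information maximization at leading order. They make exact Infomax optimal up to $K\approx\sqrt T$, and the decoupled strategies of Theorem~\ref{th:duel}(a,b) lose this advantage entirely.

The results are asymptotic and our error terms decay slowly, so they do not conflict with the two- and eight-armed simulations of Ref.~\cite{aim}. The AIM variant of Ref.~\cite{aim2} contains sums over all subdominant arms and is not covered by Theorem~\ref{th:duel}. We have not shown that the constant $1/2$ in part (c) is attained. Extensions to Bernoulli rewards and to vanishing gaps, which arise when the means are sampled uniformly, remain open here.

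\clearpage
\begin{center}{\Large\bf Supplemental material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

Throughout, $L=\ln T$ and $T$ is large. Constants $C$ may change from line to line and depend only on $\beta$, $\delta$ and a fixed small $\epsilon>0$. All $o(1)$ terms are deterministic and uniform over arms and times. An arm is \emph{drawn at count $n$} if it is drawn when it has exactly $n$ previous draws. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For $z\ge0$ we use $\phi(z)/(1+z)\le\bar\Phi(z)\le\frac12e^{-z^2/2}$.

\section{Bounds on the exact entropy gradient}

This section concerns a fixed posterior. Define
\[
z_i(x)=\sqrt{N_i}\,(x-\theta_i),\quad c_i(x)=\bar\Phi(z_i(x)),\quad F(x)=\prod_i\Phi(z_i(x)),\quad h_i(x)=\sqrt{N_i}\,\frac{\phi(z_i(x))}{\Phi(z_i(x))},\quad w_i=\frac{h_i}{\sum_kh_k}.
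\]
Here $F$ is the distribution function of $M$. Given $M=x$, the variable $Z_j$ equals $x$ with probability $w_j(x)$. Otherwise it has its Gaussian law conditioned on $Z_j<x$. In particular $q_j=\langle w_j(M)\rangle$. For all $x$ and all $a\ge0$,
\begin{equation}\label{eq:elem}
c_j(x)F(x)\le q_j\le c_j(x)+F(x),\qquad F(x)\le e^{-\sum_ic_i(x)},\qquad \big\langle w_j(M)\,\mathbf 1_{|z_j(M)|>a}\big\rangle\le e^{-a^2/2}.
\end{equation}

\subsection{Lower bounds}\label{S:lower}

\begin{lemma}\label{lem:low}
Let $G^*=\max_iG_i$ and $t=\sum_iN_i$. Then Eq.~\eqref{eq:ratio} holds, and
\[
\frac{q_j^3}{32N_j}\le G_j\le\frac1{2N_j},\qquad G^*\ge\frac1{4K}\max_i\frac{q_i}{N_i}\ge\frac1{4Kt}.
\]
\end{lemma}

\begin{proof}
Data processing gives $G_j\le I(Z_j;Y_j)=\frac12\ln(1+1/N_j)\le1/(2N_j)$.

For the lower bounds we first pass from information to variance, as in Ref.~\cite{russo}. The reward $Y_j$ is Gaussian with variance at most $2$. Any law whose mean differs from that of $Y_j$ by $m$ therefore has relative entropy at least $m^2/4$ with respect to the law of $Y_j$. Hence $G_j\ge\frac14\Var\langle Z_j\mid M\rangle$. For a nonconstant Lipschitz function $g$, the Cauchy--Schwarz inequality and Gaussian integration by parts give
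\[
G_j\ge\frac{\operatorname{Cov}(Z_j,g(M))^2}{4\Var g(M)}=\frac{\langle g'(M)w_j(M)\rangle^2}{4N_j^2\Var g(M)}.
\]

Take $g(x)=x$. The Gaussian Poincar\'e inequality~\cite{blm}, $\Var f(Z)\le\sum_i\langle(\partial_if)^2\rangle/N_i$, gives $\Var M\le\sum_iq_i/N_i$. This proves Eq.~\eqref{eq:ratio}. Applying it to the arm with the largest $q_i/N_i$, and using $\sum_iq_i=1$, gives the bounds on $G^*$.

Finally, let $g$ clip $x$ to the interval $|z_j(x)|\le\sqrt{2/q_j}$. Then $\Var g(M)\le2/(q_jN_j)$, and $\langle g'w_j\rangle\ge q_j/2$ by Chebyshev's inequality. This gives $G_j\ge q_j^3/(32N_j)$.
\end{proof}

\subsection{A quadratic upper bound}

\begin{lemma}\label{lem:up}
If $N_j\ge\delta^2L$, then $G_j\le C\,(L/N_j)\,\langle w_j(M)^2\rangle+T^{-10}$.
\end{lemma}

\begin{proof}
We drop the index $j$. Write $Y-\theta=W/\sqrt N+\xi$, where $W=z(Z)$ and $\xi$ are independent standard normal variables. Let $Q$ be the law of $Y-\theta$, and let $Q_z$, $Q_{<z}$, $Q_{>z}$ be its laws given $W=z$, $W<z$, $W>z$. Then $G=\langle D(M)\rangle$, where
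\[
D(x)=\mathrm{KL}\big(wQ_z+(1-w)Q_{<z}\,\big\|\,Q\big),\qquad z=z(x),\quad w=w(x).
\]

\emph{The range $|z|\le5\sqrt L$.} For a signed measure $\nu$, put $\|\nu\|^2=\int(d\nu/dQ)^2dQ$. For a probability measure $P$ we have $\mathrm{KL}(P\|Q)\le\|P-Q\|^2$. A Gaussian integral gives, for every real $v$,
\[
\|Q_v-Q\|^2=\frac{N+1}{\sqrt{N(N+2)}}\,e^{v^2/(N+2)}-1\le\frac{1+v^2}{N}\,e^{v^2/N}.
\]
In particular $\|Q_z-Q\|\le C\sqrt{L/N}$.

Let $0\le a\le5\sqrt L$. By log-concavity of $\bar\Phi$, the law of $W$ given $W>a$ is stochastically dominated by that of $a+|W|$. Averaging the last bound over $v$ therefore gives $\|Q_{>a}-Q\|\le C\sqrt{L/N}$. By symmetry the same holds for $Q_{<-a}$. For $z\ge0$ we also have the identity $Q_{<z}-Q=-(\bar\Phi(z)/\Phi(z))(Q_{>z}-Q)$. For either sign of $z$ it follows that $\|Q_{<z}-Q\|\le C\sqrt{L/N}\,\bar\Phi(z)$, and so
\[
D(x)\le C\,(L/N)\,[\,w(x)^2+c(x)^2\,].
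\]

\emph{The range $|z|>5\sqrt L$.} Convexity and data processing give $D(x)\le w(1+z^2)-\ln\Phi(z)$. Since $z(M)\ge W$, this range contributes at most
\[
\big\langle(1+W^2)\mathbf 1_{|W|>5\sqrt L}\big\rangle-\ln\Phi(5\sqrt L)-\big\langle\ln\Phi(W)\,\mathbf 1_{W<-5\sqrt L}\big\rangle\le T^{-10}.
\]

\emph{Removing the term $c^2$.} Change variable to $s=-\ln F(x)$, which has the standard exponential law when $x=M$. The function $g(s)=-\ln\Phi(z(x))$ satisfies $g(0)=0$, $g'=w\in[0,1]$ and $g\ge c$. Integration by parts gives $\langle g^2\rangle=2\langle gw\rangle$. By Cauchy--Schwarz, $\langle c^2\rangle\le\langle g^2\rangle\le4\langle w^2\rangle$.
\end{proof}

\section{Typical arms}

We generate the rewards of each arm in advance, and write $\hat\theta_i(n)$ for the mean of the first $n$ rewards of arm $i$. Put $\rho=L^{1/10}$. Arm $i$ is \emph{typical} if
\[
\sqrt n\,|\hat\theta_i(n)-\mu_i|\le\rho\qquad\text{for all }n\le T.
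\]
These events are independent across arms. The Gaussian maximal inequality on dyadic blocks shows that an arm is atypical with probability $p_T\le4Le^{-\rho^2/4}$. This is smaller than every power of $1/L$.

Let $\Omega$ be the event on which both of the following hold:
\begin{itemize}
\item $\sqrt n\,|\hat\theta_i(n)-\mu_i|\le3\sqrt L$ for all $i$ and all $n\le T$;
\item for every $k$ with $L^2+1\le k\le K$, at least half of the arms $2,\dots,k$ are typical.
\end{itemize}
A union bound and Hoeffding's inequality give $\Prob(\Omega^c)\le KT^{-7/2}+\sum_{r\ge L^2}e^{-r/8}\le T^{-2}$.

The next lemma says that an arm is masked by similar arms that have no more draws than it has.

\begin{lemma}\label{lem:mask}
Let $j$ be typical. Let $U$ be a nonempty set of typical arms with $N_i\le N_j$ and $\sqrt{N_j}\,|\mu_i-\mu_j|\le6$. Then $z_i(x)\le z_j(x)_++3\rho$ for all $i\in U$ and all $x$. Moreover, if $a\ge1$ and $|z_j(x)|\le a$, then
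\[
w_j(x)\le\frac{e^{4\rho a+5\rho^2}}{|U|}\,\max_{i\in U}\sqrt{N_j/N_i}.
\]
\end{lemma}

\begin{proof}
We have $z_i(x)\le\sqrt{N_j}(x-\mu_i)_++\rho\le z_j(x)_++2\rho+6$, which gives the first claim. The function $\psi=\phi/\Phi$ is decreasing. With $z=z_j(x)$,
\[
\psi(z_i(x))\ge\phi(z_++3\rho)\ge\phi(z_+)\,e^{-3\rho a-5\rho^2},\qquad \psi(z)\le6a\,\phi(z_+)\le e^{\rho a}\phi(z_+).
\]
The second claim follows from $w_j\le h_j/\sum_{i\in U}h_i$.
\end{proof}

We split $[\delta,1/\delta]$ into at most $CL$ intervals of length at most $1/L$. A \emph{cell} is the set of suboptimal arms whose gaps lie in one interval. The \emph{gap of the cell} is the left endpoint of that interval.

\section{Regret of exact Infomax}

This section proves Theorem~\ref{th:infomax}. Put $\lambda=\max(\beta,1-\beta)$. We first show that draws of suboptimal arms at large counts are negligible, including in the rare runs where the best arm is underestimated. We then locate the count at which most arms stop.

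\subsection{Draws at large counts}

\begin{lemma}\label{lem:reach}
On $\Omega$, suppose that Infomax draws arm $j$ at count $n\ge L$, and let $x=\mu_j+6\sqrt{L/n}$. At that moment $F(x)\ge T^{-3}$ and $\sum_ic_i(x)\le3L$. In particular, at most $e^{3\rho^2}$ arms have $z_i(x)\le2\rho$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:low} and~\ref{lem:up} give $1/(4T^2)\le G_j\le Cq_j+T^{-10}$. On $\Omega$ we have $z_j(x)\ge3\sqrt L$, so $c_j(x)\le T^{-9/2}$. Equation~\eqref{eq:elem} now gives $F(x)\ge q_j-c_j(x)\ge T^{-3}$, and then $\sum_ic_i(x)\le3L$. Finally, $3L/\bar\Phi(2\rho)\le e^{3\rho^2}$.
\end{proof}

We measure the underestimation of the best arm by
\[
\zeta=\max\Big\{\rho,\ \max_{n\le T}\sqrt n\,\big(\mu_1-\tfrac\delta2-\hat\theta_1(n)\big)\Big\},
\]
and we put $\kappa=\frac12\bar\Phi(\zeta)$ and $\gamma=L^{-2}\max(\kappa/K,\kappa^3)$.

\begin{lemma}\label{lem:gain}
On $\Omega$, whenever Infomax draws a suboptimal arm at a count of at least $L^2$, we have $G^*\ge\gamma$.
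\end{lemma}

\begin{proof}
By Lemma~\ref{lem:low}, it suffices to find an arm with $q_i\ge\kappa$ and $N_i\le CL$.

Put $b=\mu_1-3\delta/4$. The point $x$ of Lemma~\ref{lem:reach} lies below $b$, so $F(b)\ge T^{-3}$ and $\sum_ic_i(b)\le3L$. The first inequality and the definition of $\Omega$ give
$-\sqrt{6L}\le z_1(b)\le3\sqrt L-\frac34\delta\sqrt{N_1}$. Hence $N_1\le CL$.

Let $y$ be the median of $M$. By Eq.~\eqref{eq:elem}, $q_i\ge c_i(y)/2$ for every $i$. If $y\le\mu_1-\delta/2$, then $z_1(y)\le\zeta$ and arm 1 has the required properties.

Suppose instead that $y>\mu_1-\delta/2$. Since $\sum_ic_i(y)\ge1-F(y)=1/2$, some arm satisfies $c_i(b)\le6L\,c_i(y)$. With $z=z_i(y)$ and $s=\delta/4$,
\[
6L\,\bar\Phi(z)\ge c_i(b)\ge\bar\Phi(z-s)\ge e^{sz-s^2/2}\,\bar\Phi(z).
\]
Thus $z\le C\ln L\le\rho$, and $q_i\ge\kappa$. If $i=1$ we already know that $N_i\le CL$. If $i\ne1$, this follows from $\rho\ge z\ge\frac12\delta\sqrt{N_i}-3\sqrt L$.
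\end{proof}

\begin{lemma}\label{lem:count}
On $\Omega$, for each $n\ge L^4$, the number $r$ of suboptimal arms that Infomax draws at count $n$ by time $T$ is at most $e^{C\rho^2}/(n\gamma)$.
\end{lemma}

\begin{proof}
If $r\ge1$, Lemmas~\ref{lem:low} and~\ref{lem:gain} give $n\gamma\le1/2$. We may therefore assume $\ln r\ge400\rho^2$. We will find an earlier draw that is masked by at least $r/8$ arms. (Ref.~\cite{lattimore} uses a related catching-up property of draw counts for confidence bounds.)

Let $j$ be the largest label among the $r$ arms. On $\Omega$, at least $r/2$ of the arms $2,\dots,j$ are typical, and their means are at least $\mu_j$. Consider the moment when $j$ is drawn at count $n$, and put $x=\mu_j+6\sqrt{L/n}$. Any of these typical arms with $\mu_i\ge x$ or $N_i\le n/L$ has $z_i(x)\le6+\rho\le2\rho$. By Lemma~\ref{lem:reach}, there remains a set $U_0$ of at least $r/4$ typical suboptimal arms with $\mu_i\in[\mu_j,x]$ and $N_i>n/L$.

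Every arm of $U_0$ has already been drawn at count $n'=\lfloor n/L\rfloor$. Let $k$ be the first to be so drawn, and move to that moment. All $i\in U_0$ then satisfy $N_i\le n'=N_k$ and $\sqrt{n'}\,|\mu_i-\mu_k|\le6$. Those with $N_i\le n'/L$ have $z_i(\mu_k+6\sqrt{L/n'})\le12+\rho\le2\rho$. A second use of Lemma~\ref{lem:reach} leaves a set $U\subset U_0$ of at least $r/8$ arms with $N_i>n'/L$.

Apply Lemma~\ref{lem:mask} with $a=2\sqrt{\ln r}$. Since $\rho\le\sqrt{\ln r}/20$, wherever $|z_k|\le a$ we have
\[
w_k\le\frac{8\sqrt L}{r}\,e^{8\rho\sqrt{\ln r}+5\rho^2}\le r^{-1/2}.
\]
Equation~\eqref{eq:elem} gives $\langle w_k^2\rangle\le r^{-1}+r^{-2}$. Because $n'\ge L^2$ and $nr\le T^2$, Lemmas~\ref{lem:gain} and~\ref{lem:up} yield $\gamma\le G_k\le CL^2/(nr)$.
\end{proof}

Let $N_{\rm late}$ be the number of draws of suboptimal arms at counts of at least $L^4$. Summing Lemma~\ref{lem:count} over $n\le T$ gives
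\[
N_{\rm late}\le e^{C\rho^2}\min(K/\kappa,\ \kappa^{-3})\qquad\text{on }\Omega.
\]
When $\zeta\le L^{1/4}$, the second bound gives $N_{\rm late}\le T^{o(1)}$. For larger $\zeta$ we use the first bound and
\[
\E\Big[\frac{\mathbf 1_{\zeta>L^{1/4}}}{\bar\Phi(\zeta)}\Big]\le\sum_{n\ge1}\int_{L^{1/4}}^\infty\frac{\phi(z+\delta\sqrt n/2)}{\bar\Phi(z)}\,dz\le\sum_{n\ge1}e^{-\delta^2n/8}\int_{L^{1/4}}^\infty(1+z)e^{-\delta z/2}dz\le Ce^{-\delta L^{1/4}/4}.
\]
Since $\rho^2=L^{1/5}$ and $T\,\Prob(\Omega^c)\to0$, we conclude that
\begin{equation}\label{eq:late}
\E N_{\rm late}=o(K).
\end{equation}

\subsection{Upper bound on the regret}

Let $\Omega_1$ be the event that $\Omega$ holds and arm 1 is typical. On $\Omega_1$ we have $\zeta=\rho$, so the total number of suboptimal draws satisfies
\begin{equation}\label{eq:sub}
N_{\rm sub}\le K(L^4+1)+N_{\rm late}\le T^{\beta+o(1)}.
\end{equation}
At any step, if $q_1\ge1/2$, Lemma~\ref{lem:low} gives $G^*\ge1/(256T)$. Otherwise $\max_{i\ge2}q_i/N_i\ge1/(2N_{\rm sub})$, and the lemma gives $G^*\ge1/(8KN_{\rm sub})$. As $\max(1,2\beta)=\beta+\lambda$, at every step on $\Omega_1$ we have
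\begin{equation}\label{eq:floor}
G^*\ge T^{-\beta-\lambda-o(1)}.
\end{equation}

Call a cell \emph{large} if it contains at least $K/L^6$ typical arms. For a large cell with gap $\Delta$, put $n^*=\lceil2(\lambda+\epsilon)L/\Delta^2\rceil$. We claim that, on $\Omega_1$, no typical arm of this cell is drawn at count $n^*$.

Suppose that $j$ is the first one to be so drawn. All typical arms of the cell then have $N_i\le n^*=N_j$. Lemma~\ref{lem:mask} with $a=5\sqrt L$ gives $w_j\le\omega$ wherever $|z_j|\le5\sqrt L$, with $\omega=T^{-\beta+o(1)}$. Put $b=\mu_1-1/L$. Splitting according to whether $M>b$,
\[
\langle w_j^2\rangle\le\omega\,c_j(b)+\omega^2F(b)+T^{-12}.
\]
Typicality gives $z_j(b)\ge\sqrt{n^*}(\Delta-1/L)-\rho$, hence $c_j(b)\le T^{-\lambda-\epsilon+o(1)}$. By Lemma~\ref{lem:up},
\[
G^*=G_j\le T^{-\beta-\lambda-\epsilon+o(1)}+T^{-2\beta+o(1)}F(b).
\]
The first term is at most $G^*/2$ by Eq.~\eqref{eq:floor}. Therefore
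\begin{equation}\label{eq:contra}
G^*\le T^{-2\beta+o(1)}F(b).
\end{equation}
There are two cases.
\begin{itemize}
\item If $N_1\ge L^4$, then $F(b)\le\Phi(\rho-L)\le T^{-10}$, which contradicts Eq.~\eqref{eq:floor}.
\item If $N_1<L^4$, then $t\le T^{\beta+o(1)}$ by Eq.~\eqref{eq:sub}, so $G^*\ge1/(4Kt)\ge T^{-2\beta-o(1)}$. Equation~\eqref{eq:contra} forces $F(b)\ge T^{-o(1)}$. Then $q_1\ge\bar\Phi(\rho)F(b)\ge T^{-o(1)}$, and $G^*\ge q_1^3/(32N_1)\ge T^{-o(1)}$. This contradicts Eq.~\eqref{eq:contra} because $\beta>0$.
\end{itemize}
This proves the claim. On $\Omega_1$, the typical arms of large cells thus contribute at most $(\lambda+\epsilon+o(1))\RLR$ to the regret.

The remaining contributions come from atypical arms, from the at most $CK/L^5$ typical arms in other cells, and from the event $\Omega_1^c$. By Eq.~\eqref{eq:late}, their expected total is at most
\[
C\,KL^4\big[\,p_T+L^{-5}+\Prob(\Omega_1^c)\,\big]+C\,\E N_{\rm late}=o(K).
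\]
Since $\RLR\ge2\delta(K-1)L$ and $\epsilon$ is arbitrary, $\limsup\E R(T)/\RLR\le\lambda$.

\subsection{Lower bound on the regret}

On $\Omega_1$, Eq.~\eqref{eq:sub} shows that arm 1 is drawn at count $\lceil T/2\rceil$. Consider that moment and put $x=\mu_1+6\sqrt{L/N_1}=\mu_1+o(1)$.

By Lemma~\ref{lem:reach}, all but at most $K/L$ arms have $c_i(x)\le3L^2/K=T^{-\beta+o(1)}$. A similar crowding of the best arm underlies the $\sqrt{KT\ln K}$ lower bound for Gaussian Thompson sampling~\cite{agrawal}.

For $\beta<1/2$ we can say more. Since $G^*=G_1\le1/T$, Lemma~\ref{lem:low} gives $q_i\le4KN_i/T$ for every $i$. Hence $1-q_1\le4KN_{\rm sub}/T=o(1)$, and $F(x)\ge q_1-c_1(x)\ge1/2$. Equation~\eqref{eq:elem} then gives $c_i(x)\le2q_i\le8KN_i/T$.

For every $\beta$, therefore, all but at most $K/L$ suboptimal arms satisfy $N_i\ge L^2$ or $c_i(x)\le T^{-\lambda+o(1)}$. For a typical arm, the second alternative implies
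\[
\sqrt{N_i}\,(\Delta_i+o(1))+\rho\ge z_i(x)\ge\sqrt{2(\lambda-o(1))L}.
\]
Under either alternative, $N_i\ge2(\lambda-o(1))L/\Delta_i^2$. The expected number of atypical arms is $o(K)$ and $\Prob(\Omega_1)\to1$. Hence $\liminf\E R(T)/\RLR\ge\lambda$, which completes the proof of Theorem~\ref{th:infomax}.

\section{Lower bounds for decoupled strategies and Thompson sampling}

This section proves Theorem~\ref{th:duel}.

\subsection{A common reduction}\label{S:red}

To prove $\liminf\E R(T)/\RLR\ge\alpha$, fix $0<\epsilon<\alpha$ and define, for $j\ge2$,
\[
n_j=\Big\lfloor\frac{2(\alpha-\epsilon)L}{(\Delta_j+\epsilon)^2}\Big\rfloor,\qquad B_j=\{N_1(T)\ge3T/4,\ N_j(T)\le n_j,\ \text{arms $1$ and $j$ are typical}\}.
\]
It suffices to show that $\max_j\Prob(B_j)\to0$ for each $\epsilon$. Indeed, if $N_1(T)<3T/4$, then $R(T)\ge\delta T/4\ge\sum_j\Delta_jn_j$. Consequently $\E R(T)\ge\sum_j\Delta_jn_j[1-\Prob(B_j)-2p_T]$.

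We use the change of measure of Lai and Robbins~\cite{lai}. Let $\Prob'$ be the law obtained by raising $\mu_j$ to $\mu_1+\epsilon$, and put $d=\Delta_j+\epsilon$. The log-likelihood ratio of the first $n$ rewards of arm $j$ is $nd^2/2+nd(\mu_j-\hat\theta_j(n))$. If an event $A$ depends on the rewards of arm $j$ only through the first $n\le n_j$ of them, it follows that
\begin{equation}\label{eq:com}
\Prob(A,\ j\text{ is typical})\le T^{\alpha-\epsilon+o(1)}\,\Prob'(A).
\end{equation}
For example, a uniformly good strategy has $\Prob'(N_j(T)=n)\le T^{\beta-1+o(1)}$ by Markov's inequality. Taking $\alpha=1-\beta$ and summing over $n\le n_j$ recovers Eq.~\eqref{eq:chan}, as in Ref.~\cite{chan}.

We will also use the following observation on decoupled strategies. Up to time $T$, an arm with count above $T/2$ has more draws than any other arm. It can therefore be drawn only when it is dominant and wins every duel.

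\subsection{Tuned AIM and Thompson sampling}

Take $\alpha=1$. Write $N=N_{\max}$ and $n=N_{\min}$. Tuned Gaussian AIM declares the dominant arm the winner when the gradient difference in the last equation of the Supplemental Material of Ref.~\cite{aim} is positive. For unit variance, that difference rearranges to
\begin{equation}\label{eq:tuned}
\frac{1+\erf v}{8}\ln\Big(1+\frac1N\Big)-\Gamma\,(\erfc v-\erfc v')-2\ln\Big(1+\frac1n\Big)\erfc v',
\end{equation}
where
\[
v=(\tilde\theta_{\rm eq}-\theta_{\min})\sqrt{n/2},\qquad v'=\frac{n+1}{\sqrt{n(n+2)}}\,v,\qquad \Gamma=\tfrac18\ln N-2\ln n+\text{const}.
\]
We need two features of the explicit threshold $\tilde\theta_{\rm eq}$ of Ref.~\cite{aim}. For $N\le n$ it equals $+\infty$, so the dominant arm wins. For $N\ge2n$,
\[
0\le\tilde\theta_{\rm eq}-\theta_{\max}\le C\big[(\theta_{\max}-\theta_{\min})\sqrt n+\sqrt{\ln N}\,\big]/\sqrt N .
\]

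On $B_j$, arm 1 wins a duel against $j$ with $N>T/2$ and $n\le n_j$. In that duel $\Gamma\ge1$ and $v'\ge v\ge0$, so Eq.~\eqref{eq:tuned} is at most $1/(4N)-(\erfc v)/n$. Typicality gives $\sqrt2\,v\le\sqrt{n_j}(\Delta_j+\epsilon)+\rho$, hence $\erfc v\ge T^{-1+\epsilon-o(1)}$. The difference is thus negative, a contradiction. So $B_j$ is empty for large $T$.

For Thompson sampling, call a step \emph{relevant} if $N_1>T/2$, $N_j\le n_j$, and $\sqrt{N_i}\,|\theta_i-\mu_i|\le\rho$ for $i\in\{1,j\}$. Put $x=\mu_1+\epsilon$. At a relevant step, $c_1(x)\le T^{-2}$ and $c_j(x)\ge T^{-1+\epsilon-o(1)}$. Equation~\eqref{eq:elem} gives
\[
q_1\le T^{-2}+F(x)\le T^{-2}+T^{1-\epsilon+o(1)}q_j .
\]
Arm $j$ is drawn at no more than $n_j$ relevant steps. Summing over steps and taking expectations, arm 1 is drawn at no more than $T^{1-\epsilon+o(1)}$ relevant steps on average. On $B_j$ it is drawn at no fewer than $T/4-1$ of them, so $\Prob(B_j)\le T^{-\epsilon+o(1)}$. This proves part (a).

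\subsection{Duel rules that are independent of $K$}

Take $\alpha=1$. Choose $\lceil L^2\rceil$ disjoint blocks of $m=\lfloor T/(5L^2)\rfloor$ consecutive integers in $(T/2,3T/4)$. For a block $J$ and $n\le n_j$, let $A_{J,n}$ be the event that, for every $N\in J$, the statistics $(\hat\theta_1(N),N)$ have the higher mean and win the duel against $(\hat\theta_j(n),n)$.

On $B_j$, arm $j$ is drawn fewer than $L^2$ times. It is therefore not drawn while the count of arm 1 runs through some block, so one of the events $A_{J,n}$ occurs.

Under $\Prob'$, start the two-armed game between arms 1 and $j$ from the counts $(\min J,n)$. Its means are the fixed numbers $\mu_1$ and $\mu_1+\epsilon$. On $A_{J,n}$, the worse arm is drawn $m$ times in a row. Consistency from every start and Markov's inequality give $\Prob'(A_{J,n})\le T^{-1+o(1)}$. Equation~\eqref{eq:com} and a union bound over the $O(L^3)$ pairs $(J,n)$ give $\Prob(B_j)\le T^{-\epsilon+o(1)}$. This proves part (b).

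\subsection{Monotone duel rules tuned to $K$}

Take $\alpha=1/2$. Put $N_0=\lfloor T/2\rfloor+1$, $s=L/\sqrt T$ and $x=\mu_1+s$. Let $A_n$ be the event that $\hat\theta_j(n)<x$ and that $(x,N_0)$ wins the duel against $(\hat\theta_j(n),n)$. On $B_j$, arm 1 is drawn at count $N_0$ with empirical mean below $x$. By monotonicity, $A_n$ then occurs for some $n\le n_j$. In view of Eq.~\eqref{eq:com}, it suffices to prove
\begin{equation}\label{eq:half}
\Prob'(A_n)\le T^{-1/2+o(1)}.
\end{equation}

The event $A_n$ depends only on the rewards of arm $j$. We may therefore evaluate its probability in the $K$-armed game where $j$ has mean $\mu_1+\epsilon$ and all other arms have mean $\mu_1$. For the rest of the proof $\Prob'$ and $\E'$ refer to this game, which we run until time $KT$.

For $i\ne j$, let $\tau_i=\min\{N:\hat\theta_i(N)<x\}$. Let $\Omega'$ be the event that $\hat\theta_i(N)<x$ for all $i\ne j$ and all $N\ge N_0$. The maximal inequality for the exponential martingale gives $\Prob'(\Omega'^c)\le Ke^{-N_0s^2/2}\le Ke^{-L^2/4}$.

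Work on $A_n\cap\Omega'$. As long as $N_j=n$ and some $i\ne j$ has $N_i<\tau_i$, the dominant arm has empirical mean at least $x$. It is then different from $j$ and has count below $N_0$. By monotonicity it beats $j$, so $j$ is not drawn. Thus, if $j$ is ever drawn at count $n$, every other arm already has $N_i\ge\tau_i$. If $j$ is not drawn at count $n$ by time $KT$, the other arms receive at least $KT-n\ge(K-1)N_0\ge\sum_{i\ne j}\tau_i$ draws. In both cases $R(KT)\ge\epsilon\sum_{i\ne j}\tau_i$. Independence of the reward sequences gives
\[
\E'R(KT)\ge\epsilon\,\Prob'(A_n)\sum_{i\ne j}\E'[\tau_i\mathbf 1_{\Omega'}].
\]

Since $\Prob'(\tau_i>N)\le e^{-Ns^2/2}$, we have $\E'\tau_i^2\le CT^2$. Cauchy--Schwarz then gives $\E'[\tau_i\mathbf 1_{\Omega'^c}]=o(1)$. Let $X_1,X_2,\dots$ be the rewards of arm $i$. The sum $\sum_{k\le\tau_i}(x-X_k)$ is positive, and it equals $x-X_1$ when $X_1<x$. Wald's identity yields
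\[
s\,\E'\tau_i\ge\E'(x-X_1)_+\ge(2\pi)^{-1/2}.
\]
Hence $\E'R(KT)\ge\Prob'(A_n)\,KT^{1/2-o(1)}$.

These games, evaluated at time $KT$, form an admissible sequence with exponent $\beta/(1+\beta)$. The strategy is uniformly good, so $\E'R(KT)\le KT^{o(1)}$. This proves Eq.~\eqref{eq:half} and part (c).

\section{Regret of the pooled rule}

This section proves Theorem~\ref{th:pooled}. Fix $\epsilon<\delta/2$, put $b=\mu_1-\epsilon$, and define
\[
V=\sum_{n\ge1}n\,e^{n(b-\hat\theta_1(n))^2/2}\,\mathbf 1_{\hat\theta_1(n)<b}.
\]
A Gaussian integral gives $\E V=\sum_{n\ge1}\sqrt n\,e^{-n\epsilon^2/2}/(\epsilon\sqrt{2\pi})\le C$. After initialization, each draw of a suboptimal arm $j$ is of one of three types.
\begin{enumerate}
\item[(i)] $\theta_{\max}<b$. Then $u_1\ge1/V$. If the test succeeds, $j$ maximizes $u_i$ and $N_j\le1/u_j\le V$. If the test fails, $1/t\ge\max_iu_i/K\ge1/(KV)$, so $t\le KV$. There are at most $2KV$ such draws in total.
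\item[(ii)] $\theta_j\ge b$. Each arm has on average at most $\sum_ne^{-n\delta^2/8}\le C$ such draws.
\item[(iii)] $\theta_j<b\le\theta_{\max}$. Arm $j$ is not dominant, so $u_j\ge u_j^2/\sum_iu_i>1/T$. This gives $z_j(\theta_{\max})\le\sqrt{2L}$. On $\Omega$ it forces $N_j\le CL$, so each arm has at most $CL$ such draws.
\end{enumerate}

For a cell with gap $\Delta$, put $n^*=\lceil2(1-\beta+\epsilon)L/(\Delta-\epsilon)^2\rceil$. Call a typical arm of the cell \emph{regular} if $V<n^*$ and the arm is not drawn at count $n^*$ while $t\le KV$. Since $n^*\ge L/C$ in every cell, at most $CKV/L$ typical suboptimal arms fail to be regular.

Consider a cell with at least $K/L^6$ regular arms, and suppose that $j$ is the first of them to be drawn at count $n^*$. Regularity excludes type (i) and typicality excludes type (ii), so the draw is of type (iii). By the first claim of Lemma~\ref{lem:mask}, every regular arm $i$ of the cell has $0\le z_i(\theta_{\max})\le z_j(\theta_{\max})+3\rho$. Together with $N_i\le N_j$ and $z_j(\theta_{\max})\le\sqrt{2L}$, this gives $u_i\ge T^{-o(1)}u_j$. Also $z_j(\theta_{\max})\ge\sqrt{n^*}(\Delta-\epsilon)-\rho$. Therefore
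\[
\frac{u_j^2}{\sum_iu_i}\le T^{-\beta+o(1)}\,u_j\le T^{-1-\epsilon+o(1)},
\]
which contradicts (iii). The regular arms of such cells thus receive at most $n^*$ draws each.

The expected number of other suboptimal arms is at most $p_TK+CK\,\E V/L+CK/L^5=O(K/L)$. By (i)--(iii) and $\Prob(\Omega^c)\le T^{-2}$, they receive $O(K)$ draws in total on average. Letting $\epsilon\to0$ gives $\limsup\E R(T)/\RLR\le1-\beta$. In particular the pooled rule is uniformly good, and Eq.~\eqref{eq:chan} supplies the matching lower bound.

\end{document}
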